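# The Price of Replacing Labels by Keywords: A Sharp Quasi-Polynomial Law for Poisson Keyword Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many unlabeled documents are needed to match supervised learning when the only supervision is a list of keywords for the target class. We assume that keyword occurrences are Poisson given a latent state of the document, with mean at least $a$ for positive documents and at most $b<a$ for negative ones. The distribution of these means and the rest of the text are otherwise arbitrary. For fixed $a,b$, a class prior in $[1/4,3/4]$, and the worst model class of capacity $v$, we prove that
$$v\cdot\exp\left((1+o(1))\frac{\log^2(1/\varepsilon)}{4\kappa^2}\right)$$
documents are necessary and sufficient to come within $\varepsilon$ of the best AUC in the class. Here $\kappa$ is an explicit elliptic integral, equal to $\sqrt a$ when $b=0$. The upper bound comes from a randomized pseudo-labeler that deletes keywords and attaches signs, followed by risk minimization with a symmetric loss. It requires knowing either $(a,b)$ or the class prior. The lower bound holds for every learner. When $(a,b)$ is known, the class prior can itself be estimated, with the same sharp exponent.

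## 1 Introduction

Text classifiers are usually trained on labeled documents, which are expensive to collect. Dataless classification replaces the labels by a few words describing each class (Chang et al., 2008). In its one-class version, words are supplied only for the target class (Jin et al., 2017). The basic theoretical question is whether enough unlabeled text can make up for the missing labels, and how much is enough.

Charoenphakdee et al. (2019a) proposed a framework for this problem. They split the corpus by similarity to the keywords and train a model to rank one part above the other with a symmetric loss. Their analysis treats the two parts as mixtures of the true class distributions, with positive proportions $\theta>\theta'$. This is the mutual contamination model (Scott et al., 2013; Menon et al., 2015). Under it, they recover the supervised error bound up to a factor $1/(\theta-\theta')$.

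An imperfect keyword split cannot satisfy this model. Two such mixtures are at total variation distance at most $\theta-\theta'$, whereas a rule that depends only on the document produces disjoint supports. Deleting the keywords after the split, as Dong et al. (2023) do, addresses this problem. If the keywords are independent of the remaining text given the class, as in Blum and Mitchell (1998), deletion restores the model exactly.

However, the rate at which a word occurs varies widely between documents (Church and Gale, 1995). A keyword split then overrepresents the subtopics that use the keywords most, with or without deletion. The noise depends on the instance and need not preserve the optimal ranking, which is the property that Menon et al. (2016) use to obtain AUC consistency.

In this paper, we allow each document its own latent Poisson rate for the keywords. We require only that a gap separate the positive rates from the negative ones. The rates may be small, so most positive documents may contain no keyword at all. In this model we prove the following.

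- A pseudo-labeler can recover every bounded supervised risk with arbitrarily small bias. This holds for any model class, including models that read the keywords.
- With $n$ documents and capacity $v$, the minimax excess AUC risk is $\exp(-(2\kappa+o(1))\sqrt{\log(n/v)})$. The constant $\kappa$ depends only on the gap and takes over the role of $\theta-\theta'$.
- No polynomial rate is possible, even if negative documents never contain a keyword and the positive rates lie in an arbitrarily short fixed interval.

The closest mathematical work concerns scalar functionals of mixing distributions. For support size estimation, which resembles our prior estimation problem with $b=0$, Wu and Yang (2019) determine the order of the exponent, with different constants in their two bounds. Ali (2026) finds a sharp exponent for another Poisson functional with intensities in a compact interval. A recent preprint (arXiv:2612.48663) treats threshold functionals of binomial mixtures under a margin condition. Our result identifies the leading constant for unbounded rates and covers learning over a whole model class.

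Our lower bound follows the duality and complex-analytic approach of Donoho and Liu (1991) and Polyanskiy and Wu (2019). The latter also use Laguerre polynomials in Poisson problems. The conformal map below is classical. Eremenko and Yuditskii (2011) use such maps to approximate the sign function on two intervals, and they sketch the case of an unbounded interval. The step that makes our bounds meet is that $n$ documents support functions of $\sqrt\lambda$, where $\lambda$ is the rate, of bandwidth $(2+o(1))\sqrt{\log(n/v)}$.

## 2 Preliminaries

This section fixes notation and recalls the risk and the estimators that we use.

### 2.1 Notation

A document $x$ has a label $y\in\{-1,+1\}$, and $\pi=\Pr(y=+1)\in(0,1)$ is the class prior. We write $\mathbb E_{\rm P}$, $\mathbb E_{\rm N}$ and $\mathbb E_{\rm U}$ for expectations over positive, negative and unlabeled documents. A scorer is a real-valued function $g$ of the document.

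A loss $\ell:\mathbb R\to[0,1]$ is *symmetric* if $\ell(z)+\ell(-z)=1$. Examples are the sigmoid loss and the zero-one loss $\ell_{01}(z)=(1-\operatorname{sign}z)/2$.

The letter $C$ denotes constants that may change between lines. They depend only on fixed parameters such as $a,b$. As usual, we assume that suprema are measurable and that empirical minimizers exist.

### 2.2 AUC Risk and Model Capacity

The AUC risk is
$$R^\ell(g)=\mathbb E_{\rm P}\mathbb E_{\rm N}\,\ell\big(g(x^{\rm P})-g(x^{\rm N})\big),$$
and the AUC is $1-R^{\ell_{01}}(g)$. For a class $\mathcal G$ of scorers and independent uniform signs $\xi_i$, let
$$\mathfrak R_m(\mathcal G)=\sup_{(x_i,x_i')_{i\le m}}\mathbb E_\xi\sup_{g\in\mathcal G}\frac1m\sum_{i=1}^m\xi_i\,\ell\big(g(x_i')-g(x_i)\big).$$
For a positive integer $v$, we say that $\mathcal G$ has *capacity at most $v$* if $\mathfrak R_m(\mathcal G)\le\sqrt{v/m}$ for all $m$. By Massart's finite class lemma, any class of at most $2^v$ scorers qualifies. With labels and $\pi\in[1/4,3/4]$, empirical risk minimization reaches excess risk $\varepsilon$ from $O(v/\varepsilon^2)$ documents.

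### 2.3 Unbiased Estimation from a Poisson Count

For an entire function $f$, define $\psi_f$ by
$$e^zf(z)=\sum_{k\ge0}\psi_f(k)\frac{z^k}{k!}.$$
If $N\sim\operatorname{Poi}(\lambda)$, then $\mathbb E\,\psi_f(N)=f(\lambda)$. Comparing coefficients also gives
$$\psi_{z^jf/j!}(k)=\binom kj\psi_f(k-j),\tag{1}$$
where the right side is zero for $k<j$.

## 3 Problem Formulation

A document consists of a background $u$, which holds everything except the keywords, and an unordered collection of $N$ keyword occurrences. An occurrence may record both a word and a position.

**Poisson keyword model.** The triple $(u,y,\Lambda)$ has an arbitrary distribution, where $\Lambda$ is a finite measure on possible occurrences. We call this triple the *latent state*, and we call the total mass $\lambda$ of $\Lambda$ the *keyword rate*. Given the latent state, $N\sim\operatorname{Poi}(\lambda)$ and the occurrences are drawn independently from $\Lambda/\lambda$. The learner observes $n$ independent documents, without $y$ or $\Lambda$.

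The model includes the two-Poisson model of Harter (1975) and the Poisson mixtures of Church and Gale (1995). It also includes every bag-of-words topic model with conditionally Poisson length, whatever the number of topics.

**Relevance.** For $0\le b<a$, the keywords are *$(a,b)$-relevant* if, almost surely,
$$y=+1\ \Rightarrow\ \lambda\ge a,\qquad y=-1\ \Rightarrow\ \lambda\le b.\tag{2}$$
Write $S=[0,b]\cup[a,\infty)$.

Some separation is needed: if both classes could have the same rate, the labels at that rate could depend on the background in any way. Some side information is also needed. If the rates are $0$, $1$ and $2$, the documents do not reveal which class owns the middle rate. We will show that either $(a,b)$ or $\pi$ is enough.

**Minimax risk.** For the zero-one loss, define
$$\mathcal E(n,v)=\sup_{\mathcal G}\ \inf_{\hat g}\ \sup_{P}\Big(\mathbb E\,R^{\ell_{01}}(\hat g)-\inf_{g\in\mathcal G}R^{\ell_{01}}(g)\Big).$$
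The first supremum is over document spaces and classes of capacity at most $v$. The infimum is over all learners, which may be randomized and may output scorers outside $\mathcal G$. The last supremum is over distributions in the model that satisfy (2) and have $\pi\in[1/4,3/4]$.

**Keyword strength.** For $b>0$, let $c\in(b,a)$ solve
$$\int_b^a\frac{\lambda-c}{\sqrt{\lambda(\lambda-b)(a-\lambda)}}\,d\lambda=0.$$
For $b=0$, let $c=0$. Define
$$\kappa=\kappa(a,b)=\int_c^a\frac{\lambda-c}{2\sqrt{\lambda(\lambda-b)(a-\lambda)}}\,d\lambda.\tag{3}$$
Then $\kappa>0$, $\kappa(a,0)=\sqrt a$, and $\kappa(ta,tb)=\sqrt t\,\kappa(a,b)$.

## 4 Proposed Framework

The framework has three steps. We edit documents and give them signs, optimize the AUC with a symmetric loss, and choose a threshold if one is needed.

### 4.1 Pseudo-labeling

We first build a smooth approximation $F(\lambda)$ to the indicator of the negative class. On the closed upper half-plane, let
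$$\Theta(w)=\int_0^w\frac{t^2-c}{\sqrt{(t^2-a)(t^2-b)}}\,dt\quad(b>0),\qquad \Theta(w)=\sqrt{w^2-a}\quad(b=0),$$
with branches chosen so that $\Theta(w)\sim w$ at infinity. Put $\beta=\operatorname{Re}\Theta(\sqrt b)$, and call $\tau>0$ *admissible* if $\sin(\tau\beta)=0$. Admissible values occur with bounded spacing.

For an admissible $\tau$, set $K=\lceil\tau\rceil$ and, with $\operatorname{sinc}t=(\sin t)/t$,
$$W(\lambda)=\operatorname{sinc}^{4K+6}\!\big(\sqrt{6\lambda/K}\big),\qquad H(\lambda)=\cos^2\!\big(\tau\Theta(\sqrt\lambda)\big)\,W(\lambda),$$
$$F(\lambda)=\frac1Z\int_\lambda^\infty H(t)\,dt,\qquad Z=\int_0^\infty H(t)\,dt.\tag{4}$$
Almost all the mass of $H$ lies in the gap, so $F$ falls from nearly $1$ to nearly $0$ there. Appendix A.2 shows that $F$ is entire.

Weighting a document by $\psi_F(N)$ would suffice for models that ignore the keywords. For other models, the weight is correlated with the input, and Algorithm 1 corrects this by inclusion and exclusion. Its normalizer $B$ is specified in Lemma 2.

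> **Algorithm 1: Signed keyword deletion**
>
> **Input:** a document $x$ with $N$ keyword occurrences.
>
> 1. Select $j\in\{0,\dots,\min(K,N)\}$ with probability $2^j\binom Nj|\psi_F(N-j)|/B$. If no $j$ is selected, return $(x,0)$.
> 2. Mark a uniformly random set of $j$ occurrences and delete the others.
> 3. Delete each marked occurrence independently with probability $1/2$. Let $i$ be the number deleted in this step.
> 4. Return the remaining document $\tilde x$ and the sign $s=(-1)^i\operatorname{sign}\psi_F(N-j)$.

The output imitates the negative class in expectation. We measure its quality by
$$\mathrm{bias}=\sup_{|q|\le1}\big|B\,\mathbb E[s\,q(\tilde x)]-(1-\pi)\mathbb E_{\rm N}\,q\big|.\tag{5}$$

### 4.2 AUC Optimization from Signed Documents

Apply Algorithm 1 to $m$ documents to obtain $(\tilde x_i,s_i)$. Take $m$ further documents $x_i'$ without editing them, and compute
$$\hat g\in\arg\min_{g\in\mathcal G}\ \frac1m\sum_{i=1}^m s_i\,\ell\big(g(x_i')-g(\tilde x_i)\big).\tag{6}$$
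The reason for using a symmetric loss is the identity
$$(1-\pi)\,\mathbb E_{\rm N}\mathbb E_{\rm U}\,\ell\big(g(x^{\rm U})-g(x^{\rm N})\big)=\pi(1-\pi)R^\ell(g)+\tfrac12(1-\pi)^2.\tag{7}$$
It holds because a pair of independent negative documents has expected loss $1/2$. This is a special case of the identity of Charoenphakdee et al. (2019b). As a result, (6) does not involve $\pi$, and only one document in each pair needs a sign.

### 4.3 Optimizing Accuracy and $\mathrm F_1$-measure

For any function $q(x,y)$ with values in $[0,1]$,
$$\mathbb E\,q(x,y)=\mathbb E_{\rm U}\,q(x,+1)+(1-\pi)\,\mathbb E_{\rm N}\big[q(x,-1)-q(x,+1)\big].$$
Algorithm 1 estimates the last term with bias at most (5). This covers every entry of the confusion matrix, so a threshold for accuracy or the $\mathrm F_1$-measure can be chosen from fresh unlabeled documents. The class prior is estimated by
$$\hat\pi=1-\frac Bm\sum_{i=1}^m s_i.\tag{8}$$

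## 5 Theoretical Analysis

We first analyze the framework and then show that no learner has a better exponent. The proofs are in the appendices.

The first lemma bounds the cost of estimating a band-limited function of $\sqrt\lambda$.

**Lemma 1.** *Let $f$ be entire and integrable on $[0,\infty)$. Suppose that $|f(w^2)|\le A(1+|w|)^Ae^{\sigma|\operatorname{Im}w|}$ for some $A$ and all $w\in\mathbb C$. Then*
$$\sup_k|\psi_f(k)|\le 2e^{\sigma^2/8}\int_0^\infty|f(\lambda)|\,d\lambda.$$

The next lemma gives the properties of the pseudo-labeler.

**Lemma 2.** *There is $C_0=C_0(a,b)$ such that the following hold for every admissible $\tau\ge C_0$, with*
$$\varepsilon_\tau=C_0\tau e^{-2\kappa\tau},\qquad B=\exp\big(\tau^2/2+C_0\tau^{3/2}\big).$$

1. *On $[0,\infty)$, the function $F$ is nonincreasing and takes values in $[0,1]$. On $S$, it satisfies $|F-\mathbf 1_{[0,b]}|\le\varepsilon_\tau$.*
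2. *For every $N$, the probabilities in Step 1 of Algorithm 1 sum to at most one.*
3. *For every latent state and every $q$ with $|q|\le1$,*
$$\big|B\,\mathbb E[s\,q(\tilde x)\mid u,y,\Lambda]-F(\lambda)\,\mathbb E[q(x)\mid u,y,\Lambda]\big|\le\varepsilon_\tau.$$

Combining Lemma 2 with (7) gives a guarantee for every model class.

**Theorem 3 (Estimation error bound).** *Consider any distribution in the Poisson keyword model, and let $\zeta$ be the probability that (2) is violated. For every symmetric loss, every class $\mathcal G$ and every admissible $\tau\ge C_0$, the minimizer (6) satisfies*
$$\mathbb E\,R^\ell(\hat g)-\inf_{g\in\mathcal G}R^\ell(g)\le\frac{\zeta+2\varepsilon_\tau+2B\,\mathfrak R_m(\mathcal G)}{\pi(1-\pi)}.$$
*Moreover, $\mathbb E|\hat\pi-\pi|\le\zeta+2\varepsilon_\tau+B/\sqrt m$.*

The term $\zeta$ is not multiplied by $B$. Thus the large weights do not amplify violations of relevance.

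For the converse, we need two distributions of rates that differ on the negative class but produce almost the same counts.

**Lemma 4.** *Let $\varphi(\lambda)=e^{-t\lambda}\mathbf 1_{[0,b]}(\lambda)$ with $t\in\{0,1\}$. Fix $\kappa'>\kappa$ and put $\varepsilon=e^{-2\kappa'\sqrt L}$. For all sufficiently large $L$, there are probability measures $Q_+,Q_-$ on $S$, with mixed Poisson laws $p_+,p_-$, such that*
$$Q_\pm(\{0\})\ge\tfrac14,\qquad Q_\pm([0,b])\le\tfrac12,$$
$$\int\varphi\,d(Q_+-Q_-)\ge\frac\varepsilon4,\qquad \chi^2(p_\pm\|p_\mp)\le\frac{e^{-L}}8.$$

We can now state the main result.

**Theorem 5 (Sharp minimax exponent).** *Fix $0\le b<a$. In the Poisson keyword model with $(a,b)$-relevant keywords and $\pi\in[1/4,3/4]$,*
$$\mathcal E(n,v)=\exp\Big(-(2\kappa+o(1))\sqrt{\log(n/v)}\Big)\qquad\text{as }n/v\to\infty.$$
*In addition:*

1. *The upper bound is attained by (6), which uses $(a,b)$ but not $\pi$.*
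2. *It is also attained by a learner with output in $\mathcal G$ that uses $\pi$ but not $(a,b)$.*
3. *The lower bound holds even if $a$, $b$ and $\pi$ are all known.*
4. *When $(a,b)$ is known, the minimax expected absolute error for estimating $\pi$ is $\exp(-(2\kappa+o(1))\sqrt{\log n})$.*

Solving for $n$ gives the sample complexity in the abstract. The quasi-polynomial factor multiplies the capacity, so it acts as an exchange rate between unlabeled and labeled documents. The theorem also quantifies keyword expansion. If adding related words multiplies both $a$ and $b$ by $t$, the logarithm of the exchange rate is asymptotically divided by $t$.

The constant in Theorem 5 uses the absence of an upper limit on the rates. The failure of polynomial rates does not.

**Theorem 6 (Bounded rates).** *Fix $0<a<a'$. Restrict the distributions in the definition of $\mathcal E(n,v)$ so that negative documents have rate $0$ and positive documents have rates in $[a,a']$. For all sufficiently large $n/v$, the minimax risk is at least*
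$$(n/v)^{-C/\log\log(n/v)},\qquad C=C(a,a').$$

When each class has a single rate, the keyword count is independent of the background given the class. The mutual contamination analysis then applies to models of the background. Theorem 6 shows that the polynomial rates of that analysis do not extend to general model classes once the positive rates have any fixed spread.

## 6 Conclusion

In the Poisson keyword model with a gap between the rates of the two classes, keywords and unlabeled documents suffice to match supervised learning, given either the gap or the class prior. We determined the worst-case cost up to the leading constant in its exponent, and showed that signed keyword deletion with a symmetric loss attains it. The results are statistical. We have not optimized the lower-order terms, studied the cost of solving (6), or evaluated the method empirically.

## A Proofs of the Upper Bounds

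Both appendices use the following form of the maximum principle (Ransford, 1995, Section 3.6). Suppose a subharmonic function is bounded above on a plane domain whose boundary contains an arc. Then any upper bound that holds at all finite boundary points holds throughout the domain.

### A.1 Proof of Lemma 1

The function $\Phi(z_1,z_2)=f(z_1^2+z_2^2)$ is entire on $\mathbb C^2$ and integrable on $\mathbb R^2$. If $w^2=z_1^2+z_2^2$, then
$$2(\operatorname{Im}w)^2=|w^2|-\operatorname{Re}(w^2)\le2(\operatorname{Im}z_1)^2+2(\operatorname{Im}z_2)^2.$$
Hence $|\Phi(z)|\le A(1+|z|)^Ae^{\sigma|\operatorname{Im}z|}$. By the Paley–Wiener–Schwartz theorem (Hörmander, 1990, Theorem 7.3.1), the Fourier transform of a function with this bound is supported in the disc of radius $\sigma$.

Fourier inversion in polar coordinates now gives, with $J_0$ the Bessel function,
$$f(\lambda)=\int_0^{\sigma^2/4}\tilde f(r)J_0(2\sqrt{r\lambda})\,dr,\qquad \tilde f(r)=\int_0^\infty f(\lambda)J_0(2\sqrt{r\lambda})\,d\lambda.$$
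Since $|J_0|\le1$, we have $|\tilde f|\le\int_0^\infty|f|$. For $r\ge0$, the Laguerre polynomials $L_k$ satisfy (Szegő, 1975, Sections 5.1 and 7.21)
$$e^\lambda J_0(2\sqrt{r\lambda})=\sum_{k\ge0}L_k(r)\frac{\lambda^k}{k!},\qquad |L_k(r)|\le e^{r/2}.$$
Therefore $\psi_f(k)=\int_0^{\sigma^2/4}\tilde f(r)L_k(r)\,dr$. Integrating $e^{r/2}$ proves the lemma. ∎

### A.2 Proof of Lemma 2

**Properties of $\Theta$.** Let $M=\operatorname{Im}\Theta$, extended to $\mathbb C$ by $M(\bar w)=M(w)$. Let $\Sigma=\{w\in\mathbb R:w^2\in S\}$, omitting the point $0$ when $b=0$.

Suppose first that $b>0$. The singularities of $\Theta'$ are integrable, so $\Theta$ is continuous up to the real line. Its derivative is real on the interior of $\Sigma$ and purely imaginary on the two complementary intervals. For $b\le\lambda\le a$,
$$\Theta(\pm\sqrt\lambda)=\pm\beta+i\int_b^\lambda\frac{c-t}{2\sqrt{t(t-b)(a-t)}}\,dt.$$
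The integral vanishes at $\lambda=a$ by the choice of $c$. If $b=0$, then $\beta=0$ and $\Theta(\pm\sqrt\lambda)=i\sqrt{a-\lambda}$ for $0\le\lambda\le a$.

In both cases, $M$ vanishes on $\Sigma$. On $[b,a]$, the function $M(\sqrt\lambda)$ increases up to $\lambda=c$, where it equals $\kappa$, and then decreases. Since $\operatorname{Re}\Theta$ is constant on each complementary interval, Schwarz reflection shows that $M$ is harmonic on $\mathbb C\setminus\Sigma$. Finally, $\Theta(w)-w$ is bounded, so the maximum principle on the half-plane gives
$$|\operatorname{Im}w|\le M(w)\le|\operatorname{Im}w|+\kappa.\tag{9}$$

**Growth of $F$.** For admissible $\tau$, the function $\cos(\tau\Theta(w))$ is real and even on $\mathbb R$. By reflection it extends to an even entire function. Its square is at most $1$ on $\Sigma$ and equals $\cosh^2(\tau M)$ on the rest of $\mathbb R$.

Thus $H$ is entire. By (9) and $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}$,
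$$|H(w^2)|\le e^{2\kappa\tau}e^{\sigma|\operatorname{Im}w|},\qquad \sigma=2\tau+(4K+6)\sqrt{6/K}=2\tau+O(\sqrt\tau).$$
Since $F(z)=1-(z/Z)\int_0^1H(tz)\,dt$, every function $z^jF(z)$ satisfies the growth condition of Lemma 1 with this $\sigma$.

**Part 1.** We have $1/\sin^2t\ge1/t^2+1/3$. This is immediate for $t^2\ge3/2$, and otherwise follows from the nonnegative Laurent coefficients of $1/\sin^2t$. Together with $\operatorname{sinc}t\ge1-t^2/6$, it gives, for large $\tau$,
$$W(\lambda)\le(1+2\lambda/K)^{-2K-3}\ \text{ on }[0,\infty),\qquad W\ge1/C\ \text{ on }[0,a].$$
In particular $Z$ is finite. On $[c,c+1/\tau]$ we have $M(\sqrt\lambda)\ge\kappa-C/\tau$, so
$$1/Z\le C\tau e^{-2\kappa\tau}.\tag{10}$$
Since $H\ge0$, the function $F$ is nonincreasing with values in $[0,1]$. Integrating the bound $H\le W$ outside the gap gives
$$1-F(\lambda)\le\frac bZ\quad(\lambda\le b),\qquad F(\lambda)\le\frac{(1+2\lambda/K)^{-2K-2}}Z\quad(\lambda\ge a).$$
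With (10), this proves Part 1.

**Part 2.** Let $T(\lambda)=\sum_{j\le K}(2\lambda)^j/j!$. Since $\binom{2K}j\ge K^j/j!$ for $j\le K$, we have $1\le T(\lambda)\le(1+2\lambda/K)^{2K}$. Consequently,
$$F(\lambda)T(\lambda)\le\frac{(1+2\lambda/K)^{-2}}Z\qquad(\lambda\ge a),\tag{11}$$
and $\int_0^\infty FT\le ae^{2a}+K/(2Z)\le C$. Applying (1) and Lemma 1 to each $z^jF/j!$ yields
$$\sum_{j\le K}2^j\binom Nj|\psi_F(N-j)|\le2e^{\sigma^2/8}\int_0^\infty FT\le Ce^{\sigma^2/8}.$$
This is at most $B$ when $C_0$ is large, because $\sigma^2/8=\tau^2/2+O(\tau^{3/2})$.

**Part 3.** Condition on the latent state. Let $q_i$ be the mean of $q$ on the background with $i$ independent occurrences added. (If $\lambda=0$, set $q_i=0$ for $i\ge1$.) Define
$$d_j=\sum_{i=0}^j(-1)^{j-i}\binom jiq_i,\qquad\text{so that } |d_j|\le2^j.$$
Multiplying power series gives
$$\mathbb E\,q(x)=e^{-\lambda}\sum_{i\ge0}q_i\frac{\lambda^i}{i!}=\sum_{j\ge0}d_j\frac{\lambda^j}{j!}.$$
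Given $N$ and the selected $j$, the mean of $s\,q(\tilde x)$ is $2^{-j}d_j\operatorname{sign}\psi_F(N-j)$. By (1),
$$B\,\mathbb E[s\,q(\tilde x)]=\sum_{j\le K}d_j\,\mathbb E\Big[\binom Nj\psi_F(N-j)\Big]=F(\lambda)\sum_{j\le K}d_j\frac{\lambda^j}{j!}.$$
For $\lambda\le a$, this differs from $F(\lambda)\mathbb E\,q(x)$ by at most $\sum_{j>K}(2a)^j/j!$, which decays faster than any exponential in $\tau$. For $\lambda\ge a$, the difference is at most $F(T+1)\le2/Z$ by (11). Both bounds are at most $\varepsilon_\tau$ when $C_0$ is large. ∎

### A.3 Proof of Theorem 3

By Parts 1 and 3 of Lemma 2,
$$\mathrm{bias}\le\varepsilon_\tau+\mathbb E\,|F(\lambda)-\mathbf 1_{y=-1}|\le\zeta+2\varepsilon_\tau.\tag{12}$$
Let $\hat J(g)$ be the objective in (6), and let $J(g)$ be its mean. For any fixed $g\in\mathcal G$, symmetrization and contraction, using $|s_i|\le1$, give
$$\mathbb E\,J(\hat g)-J(g)\le\mathbb E\sup_{\mathcal G}(J-\hat J)\le2\mathfrak R_m(\mathcal G).$$
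Put $q_g(x)=\mathbb E_{\rm U}\,\ell(g(x^{\rm U})-g(x))\in[0,1]$. Applying (5) to $q_{\hat g}-q_g$ and using (7), we obtain
$$\pi(1-\pi)\big(\mathbb E\,R^\ell(\hat g)-R^\ell(g)\big)\le\mathrm{bias}+2B\,\mathfrak R_m(\mathcal G).\tag{13}$$
This and (12) prove the first claim. For the second, take $q=1$ in (5) and note that (8) has variance at most $B^2/m$. ∎

### A.4 Upper Bounds in Theorem 5

Put $L=\log(n/v)$ and $m=\lfloor n/3\rfloor$, so that $\sqrt{v/m}\le2e^{-L/2}$ for large $L$.

**Known $(a,b)$.** Let $\tau$ be the largest admissible number not exceeding $\sqrt L-L^{1/3}$. Then $\log B=L/2-L^{5/6}+O(L^{3/4})$. For large $L$,
$$B\sqrt{v/m}\le e^{-L^{4/5}},\qquad \varepsilon_\tau=\exp\big(-2\kappa\sqrt L+O(L^{1/3})\big).\tag{14}$$
Theorem 3 with $\zeta=0$ proves Part 1. Taking $v=1$ proves the upper bound in Part 4.

**Continuity of $\kappa$.** Substituting $\lambda=b+(a-b)t$ and writing $d\gamma=dt/\sqrt{t(1-t)}$ gives
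$$c=\frac{\int_0^1\lambda^{1/2}\,d\gamma}{\int_0^1\lambda^{-1/2}\,d\gamma},\qquad \kappa=\frac12\int_0^1\frac{(\lambda-c)_+}{\sqrt\lambda}\,d\gamma.$$
The denominator of $c$ diverges as $b\to0$, and the last integrand is at most $\sqrt a$. Hence $c$ and $\kappa$ are continuous on $\{0\le b<a\}$.

**Known $\pi$.** We select among candidate gaps using an upper bound on the bias that can be estimated from counts. Fix a candidate $0<b'<a'$, and let $F,W,c,Z,B,\varepsilon_\tau$ refer to this candidate. Define
$$V=-\frac{a'}{\min_{[0,a']}W}\,F'\ge0.$$
The factor $\cosh^2(\tau M(\sqrt\lambda))$ increases on $[b',c]$ and decreases on $[c,a']$. Therefore $F(b')-F(\lambda)\le V(\lambda)$ on the first interval, and $F(\lambda)-F(a')\le V(\lambda)$ on the second. With Part 1 of Lemma 2, this gives
$$\min(F,1-F)\le V+\varepsilon_\tau\quad\text{on }[0,\infty).\tag{15}$$
After enlarging $C_0$, (10) gives $V\le\varepsilon_\tau$ outside $(b',a')$, and Lemma 1 gives $|\psi_V|\le B$. Part 2 of Lemma 2 gives $|\psi_F|\le B$.

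The events $\{F(\lambda)>1/2\}$ and $\{y=-1\}$ are both lower level sets of $\lambda$, so they are nested. Hence
$$\begin{aligned}\mathbb E\,|F-\mathbf 1_{y=-1}|&\le\mathbb E\min(F,1-F)+\big|\Pr(F>\tfrac12)-(1-\pi)\big|\\&\le2\,\mathbb E\min(F,1-F)+\big|\mathbb E F-(1-\pi)\big|.\end{aligned}$$
By (15) and the first inequality in (12), the bias of the candidate is at most
$$\Gamma=2\,\mathbb E\,V(\lambda)+\big|\mathbb E\,F(\lambda)-(1-\pi)\big|+3\varepsilon_\tau.$$
If $b\le b'<a'\le a$, then $\Gamma\le6\varepsilon_\tau$. Averaging $\psi_V(N)$ and $\psi_F(N)$ over $m$ documents gives an estimate with $\mathbb E|\hat\Gamma-\Gamma|\le3B/\sqrt m$.

Enumerate the rational pairs $0<b'<a'$. Among the first $\lfloor L\rfloor$ pairs, keep those for which the above choice of $\tau$ satisfies $\tau\ge C_0$ and the first inequality in (14). Every fixed pair is kept once $L$ is large. Choose the pair with the smallest $\hat\Gamma$, and run (6) on $2m$ fresh documents.

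For any fixed rational pair with $b\le b'<a'\le a$, the expected bias of the selected candidate is at most
$$\exp\big(-2\kappa(a',b')\sqrt L+O(L^{1/3})\big)+6Le^{-L^{4/5}}.$$
Apply (13), let $L\to\infty$, and then let $(a',b')\to(a,b)$. Continuity of $\kappa$ proves Part 2. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Lemma 4

**A reference distribution.** Let $\nu$ be the law of $a+XU/(1-U)$, where $X$ is standard exponential and $U$ is independent and uniform on $(0,1)$. Its mixed Poisson law $p_0$ is that of a $\operatorname{Poi}(a)$ variable plus an independent mixed geometric variable. Thus
$$p_0(k)\ge e^{-a}\int_0^1r^k(1-r)\,dr=\frac{e^{-a}}{(k+1)(k+2)}.\tag{16}$$
Let $\mathcal H$ be the Hilbert space of real sequences with $\|d\|^2=\sum_kd(k)^2/p_0(k)<\infty$. For a finitely supported signed measure $\mu$ on $S$, write $d_\mu=\int\operatorname{Poi}(\lambda)\,d\mu(\lambda)\in\mathcal H$.

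We claim that some such $\mu$, of total variation at most one, satisfies
$$\int\varphi\,d\mu>\varepsilon,\qquad\|d_\mu\|<e^{-L/2}.\tag{17}$$

**Duality.** Suppose not. Then the convex set of pairs $(\int\varphi\,d\mu,\,d_\mu)$ is disjoint from the open convex set $(\varepsilon,\infty)\times\{\|d\|<e^{-L/2}\}$. The separation theorem gives $\rho\ge0$ and $\psi\in L^2(p_0)$, not both zero, such that for all these $\mu$,
$$\rho\int\varphi\,d\mu-\sum_k\psi(k)d_\mu(k)\le\rho\varepsilon-e^{-L/2}\|\psi\|_{L^2(p_0)}.$$
Taking $\mu=0$ shows that $\rho>0$, so we normalize to $\rho=1$. Put $f(z)=e^{-z}\sum_k\psi(k)z^k/k!$. Taking $\mu=0$ and $\mu=\pm\delta_\lambda$ gives
$$\|\psi\|_{L^2(p_0)}\le\varepsilon e^{L/2},\qquad|f-\varphi|\le\varepsilon\ \text{ on }S.\tag{18}$$
By (16), $|\psi(k)|\le C\varepsilon e^{L/2}(k+2)$. Hence $f$ is entire and
$$|f(z)|\le C\varepsilon e^{L/2}(|z|+2)\,e^{|z|-\operatorname{Re}z}.\tag{19}$$

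**A function that is small on both classes.** If $b=0$, let $G=f$ and $b_*=0$. If $b>0$, use the continuity of $\kappa$ to fix $0<h<\min(b,1)$ such that $b_*=b-h$ satisfies $\kappa(a,b_*)<\kappa'$. In this case let
$$G(z)=e^{th}f(z+h)-f(z).$$
Let $M$, $\Sigma$ and $\kappa_*$ be the objects of Appendix A.2 for the pair $(a,b_*)$. In both cases, (18) gives $|G(w^2)|\le4\varepsilon$ on $\Sigma$. The function $G$ also satisfies (19) with a larger constant, because $|z+h|-\operatorname{Re}(z+h)\le|z|-\operatorname{Re}z$.

**Maximum principle.** Put $Y=\sqrt L/2$. On the strip $|\operatorname{Im}w|<Y$ with $\Sigma$ removed, consider
$$\Psi(w)=\log\left|\frac{G(w^2)}{w^2+(Y+2)^2}\right|-2\sqrt L\,M(w).$$
On the closed strip,
$$|w^2+(Y+2)^2|\ge(\operatorname{Re}w)^2+4Y+4\ge\frac{|w|^2+2}{Y+1}.$$
Also $|w^2|-\operatorname{Re}(w^2)=2(\operatorname{Im}w)^2$. Thus $\Psi$ is subharmonic and bounded above.

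On $\Sigma$ we have $\Psi\le\log\varepsilon$. On the two edges of the strip, (9) and (19) give
$$\Psi\le\log\big(C\varepsilon(Y+1)\big)+\frac L2+2Y^2-2\sqrt L\,Y=\log\big(C\varepsilon(Y+1)\big).$$
The maximum principle therefore yields
$$|G(\lambda)|\le C\varepsilon L^{3/2}e^{2\kappa_*\sqrt L}\qquad(0\le\lambda\le a).\tag{20}$$
The right side tends to zero as $L\to\infty$, because $\kappa_*<\kappa'$.

If $b=0$, this contradicts $f(0)\ge1-\varepsilon$. If $b>0$, let $k=\lceil a/h\rceil$ and use
$$e^{tkh}f(kh)-f(0)=\sum_{j=0}^{k-1}e^{tjh}G(jh).$$
The left side tends to $-1$ by (18), and the right side tends to $0$ by (20). This contradiction proves (17).

**The two distributions.** Let $\mu=\mu_+-\mu_-$ be the Jordan decomposition, and set
$$Q_\pm=\tfrac14\delta_0+\tfrac14\mu_\pm+\big(\tfrac34-\tfrac14\mu_\pm(S)\big)\nu.$$
Since $\nu$ is supported on $[a,\infty)$, the first three conclusions of the lemma follow.

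For the last, note that $\|p_0\|=1$ and $\langle d_\mu,p_0\rangle=\mu(S)$. Hence
$$4(p_+-p_-)=d_\mu-\langle d_\mu,p_0\rangle\,p_0$$
is an orthogonal projection of $d_\mu$, and its norm is at most $e^{-L/2}$. Since $p_\pm\ge p_0/2$, both $\chi^2$ divergences are at most $e^{-L}/8$. ∎

### B.2 Lower Bounds in Theorem 5

Let $L=\log(n/v)$ and apply Lemma 4 with $t=1$. Use a single keyword, so that a document is a pair $(u,N)$.

For each $\omega\in\{\pm1\}^v$, define a distribution $P_\omega$ as follows. The background $u=(j,r)$ is uniform on $\{1,\dots,v\}\times\{\pm1\}$. The rate is drawn from $Q_{\omega_jr}$, and the label is determined by (2). The class prior lies in $[1/2,3/4]$ and does not depend on $\omega$, so revealing it does not help the learner.

Let $\eta_\omega(x)=P_\omega(y=+1\mid x)$ and $\mathcal G=\{\eta_\omega\}_\omega$. This class has capacity at most $v$. Dropping the subscript and grouping the two orders of each pair of documents, we have for every scorer $g$,
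$$R^{\ell_{01}}(g)-R^{\ell_{01}}(\eta)=\sum_{\eta(x)>\eta(x')}\frac{P(x)P(x')\big(\eta(x)-\eta(x')\big)}{\pi(1-\pi)}\,\ell_{01}\big(g(x)-g(x')\big).\tag{21}$$

Let $x_j^\pm$ be the document with background $(j,\pm\omega_j)$ and no keyword. Put $A_\pm=\int\varphi\,dQ_\pm$. Then
$$P(x_j^\pm)=\frac{p_\pm(0)}{2v},\qquad P(x_j^\pm,\ y=-1)=\frac{A_\pm}{2v}.$$
Lemma 4 gives $A_+-A_-\ge\varepsilon/4$, $p_-(0)\ge1/4$ and $|p_+(0)-p_-(0)|\le e^{-L/2}$. For large $L$, each of the $v^2$ pairs $(x_j^-,x_k^+)$ therefore appears in (21) with weight
$$\frac{A_+p_-(0)-A_-p_+(0)}{4v^2\,\pi(1-\pi)}\ge\frac{\varepsilon/16-e^{-L/2}}{v^2}\ge\frac{\varepsilon}{32v^2}.$$

Let $\omega'$ be obtained from $\omega$ by flipping the coordinates in the set $\{j,k\}$. The pair indexed by $(k,j)$ under $\omega'$ consists of the same two documents in the opposite order. The Kullback–Leibler divergence between the two observed samples is at most
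$$n\cdot\frac2v\cdot\frac{e^{-L}}8=\frac14.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. The expected zero-one losses of any learner on these two pairs thus sum to at least $1/2$.

The map $(\omega,j,k)\mapsto(\omega',k,j)$ is an involution, so the average loss over all triples is at least $1/4$. By (21), the expected excess risk is at least $\varepsilon/128$ for some $\omega$. Letting $\kappa'\downarrow\kappa$ proves the lower bound and Part 3.

For Part 4, apply Lemma 4 with $t=0$ and $L=\log n$. Use an empty background and draw the rate from $Q_+$ or from $Q_-$. The two priors differ by at least $\varepsilon/4$, while the samples are at total variation distance at most $1/2$. Every estimator therefore has expected error at least $\varepsilon/16$ under one of them. ∎

### B.3 Proof of Theorem 6

Repeat Appendix B.1 with $S=\{0\}\cup[a,a']$, $\varphi=\mathbf 1_{\{0\}}$, $\nu=\delta_a$ and $\varepsilon=\exp(-C_1L/\log L)$. Only the argument excluding (18) changes.

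Now $p_0=\operatorname{Poi}(a)$, and the Cauchy–Schwarz inequality gives
$$|f(z)|\le\varepsilon e^{L/2}\exp\left(\frac{|z-a|^2}{2a}\right).$$
Thus $\log(|f|/\varepsilon)$ is at most $L$ on the circle $|z-a|=\sqrt{aL}$ and at most $0$ on $[a,a']$.

Let $D$ be the Green function of the complement of $[a,a']$ with pole at infinity. Since $D(z)=\log|z|+O(1)$, we have $D\ge\frac13\log L$ on that circle for large $L$. The maximum principle on the disc with $[a,a']$ removed gives
$$\log\frac{|f(0)|}{\varepsilon}\le\frac{3D(0)\,L}{\log L}.$$
For $C_1>3D(0)$ and large $L$, this contradicts $f(0)\ge1-\varepsilon$.

Hence the conclusions of Lemma 4 hold with this $\varepsilon$ and with $Q_\pm$ supported on $\{0\}\cup[a,a']$. Since $e^{-L/2}=o(\varepsilon)$, the argument of Appendix B.2 gives minimax risk at least $\varepsilon/128$. ∎
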